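# A Triply Exponential Lower Bound for an Exterior Newton Method for Strictly Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct strictly convex quadratic programming (QP) problems on which the exterior Newton method of Coleman and Liu, run in exact arithmetic, is triply exponentially slow. Fix the parameters of the method, with the one that caps the step length rational. For every large $n$ we give a problem with $4n+6$ variables and rational data of polynomial length that satisfies all the assumptions for global and quadratic convergence. From every starting point in an explicit box, the primal error stays above a positive constant for $2^{2^{2^n}}$ iterations. An infeasible companion problem escapes the method's infeasibility test for equally long. The problems are ill-conditioned and are tuned to the step-length cap.

**Keywords:** convex quadratic programming, exterior methods, Newton methods, iteration complexity, lower bounds

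## 1. Introduction

We study the worst-case behavior of the exterior Newton method of Coleman and Liu [4] for the problem

$$
\min_{x\in\Re^N}\ \tfrac12x^THx+c^Tx\quad\text{subject to}\quad Ax=b,\quad -e\le x\le e. \tag{1.1}
$$

Here $H$ is symmetric positive definite, the rows of $A$ are independent, and $e=(1,\dots,1)^T$.

The method extends one of Coleman and Hulbert [3] for simple bounds. It converges globally if (1.1) is feasible and primal nondegenerate, and quadratically if strict complementarity also holds. In the experiments of [4] the iteration count depends little on the dimension, and infeasibility is recognized in fewer than ten iterations. We know of no published bound on its iteration count.

We show that any general upper bound must be at least triply exponential in $N$, even when the data and the starting point have polynomial bit length. This applies both to reaching a fixed accuracy and to detecting infeasibility. For comparison, (1.1) has only $3^N$ active sets, and path-following methods need polynomially many iterations [10].

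The cause is an interaction between two formulas in [4]. One parameter $\theta$ both regularizes the Newton equation and caps the step length. At one particular distance from a bound, a capped step almost annihilates the multiplier of that bound, *whatever the value of $\theta$*. In $T$ iterations a multiplier can thus be driven to roughly $\exp(-T^2)$, and it then needs roughly $T^2$ iterations to recover. We build a binary counter in which this happens at each of $2^n-1$ increments.

Exponential examples go back to Klee and Minty [7] for the simplex method and to Megiddo and Shub [9] for affine scaling trajectories. Those of [1] for log-barrier methods use data of exponential length. Our counter borrows from Friedmann [6] the idea of letting low bits repeatedly interrupt high bits.

Delay caused by small variables in multiplicative iterations is also known. Straszak and Vishnoi [12] give a reweighted least squares step that lands on zero and never recovers. Chen, Li and So [2] obtain arbitrarily long stagnation of Bregman methods by starting close enough to a spurious stationary point. Pesme and Flammarion [11] compute the waiting times of a mirror flow at such points.

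Closest to our work are two nonconvex constructions in which delays compound along a chain. The delay grows geometrically in Du et al. [5]. It is raised to a fixed power in Li et al. [8], which gives a doubly exponential bound for policy gradient methods. A chain uses each delaying element once. Our problems are strictly convex and reuse the delaying elements exponentially often, which produces the third exponential.

Throughout, $n$ is sufficiently large, and constants depend only on the parameters of the method. We write $X\lesssim Y$ if $X\le n^CY$ for a constant $C$, and $X=O^*(Y)$ if $|X|\lesssim Y$. A superscript $+$ marks the next iterate, and $(t)_+=\max(t,0)$. The *depth* of $u>0$ is $\ell(u)=\log(1/u)$. We say that $u$ *decays* (*grows*) *at rate* $\lambda$ if $\log u$ falls (rises) by at least $\lambda$ per step.

Section 2 recalls the method and states the result. The problems are built in Section 3. Section 4 analyzes the iteration, and Section 5 runs the counter. Section 6 contains concluding remarks.

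We close this section with the conditions used in [4]. A feasible $x^*$ solves (1.1) if and only if, for some $w^*$, the vector $y^*=Hx^*+c-A^Tw^*$ satisfies $x_l^*=-\operatorname{sign}(y_l^*)$ whenever $y_l^*\ne0$. *Strict complementarity* means that $y_l^*\ne0$ whenever $|x_l^*|=1$. *Primal nondegeneracy* requires, at certain points of $\{x:Ax=b\}$, that the columns of $A$ with $|x_l|\neq1$ form a matrix of full row rank. Our problems have this property at every point of that set.

## 2. The algorithm and the main result

The method decreases the dual function

$$
f(y,w)=\tfrac12x^THx-b^Tw+\|y\|_1,\qquad x=H^{-1}(y-c+A^Tw).
$$

It starts from any $y^0$ with nonzero components and maintains $Ax=b$ [4, Lemma 3.3]. Hence $x$ and $w$ are affine functions of $y$. Let $P=\partial x/\partial y$.

The parameters are $\rho,\tau_2\in(0,1)$ and $\tau_1>0$. With $Y=\operatorname{diag}(y)$ and $d=x+\operatorname{sign}(y)$, put

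$$
\nu=\frac{\|Yd\|}{\|Y^0d^0\|}+\sum_l(|x_l|-1)_+,\qquad \theta=\frac{\nu}{\rho+\nu},\qquad D=\theta I+(1-\theta)\operatorname{diag}(|d|). \tag{2.1}
$$

By [4, (3.9) and (3.13)], the search direction satisfies

$$
(P+|Y|^{-1}D)\,s_y=-d. \tag{2.2}
$$

Then $y^+=y+\alpha s_y$. The step length $\alpha$ is the smaller of the leftmost minimizer of $f$ along the direction and the cap

$$
\bar\alpha=1+\theta\tau_1 .
$$

If this value is a *break point*, meaning that it makes a component of $y^+$ zero, it is shortened by a rule involving $\tau_2$. That will not happen in the iterations we study. We call a step *capped* if $\alpha=\bar\alpha$.

Infeasibility is declared [4, Lemma 4.16] when

$$
-f(y^k,w^k)>\tfrac12\sum_{l,l'}|H_{ll'}|+\|c\|_1. \tag{2.3}
$$

**Theorem 2.1.** *Fix $\rho,\tau_2\in(0,1)$ and a rational $\tau_1>0$. There is a $\kappa>0$ such that, for all sufficiently large $n$, there are two primal nondegenerate problems (1.1) with the following properties. Each has $N=4n+6$, $c>0$, and rational data of total bit length polynomial in $n$. Run the method in exact arithmetic from any $y^0$ with $0.9c\le y^0\le c$, and let*

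$$
0\le k\le 2^{2^{2^n}}.
$$

(i) *The first problem has one equality constraint, is feasible, and satisfies strict complementarity. Its iterates satisfy $\|x^k-x^*\|_\infty\ge\kappa$.*

(ii) *The second problem has two equality constraints and is infeasible. Its iterates satisfy $f(y^k,w^k)>0$ and $\|y^k\|_\infty\le\|y^0\|_\infty$. In particular, (2.3) does not hold.*

The starting points include $y^0=c$, the gradient of the objective at the center of the cube $[-1,1]^N$. The proof is completed at the end of Section 5.

## 3. A family of dual problems

We first design the dual function on the positive orthant and then recover a QP from it.

### 3.1. The dual function

Let $\delta=1/(1+\tau_1)$, and fix a rational $\kappa\in(0,\rho\delta/20]$. Put

$$
\eta=n^{-2},\quad L=2^n,\quad \omega=L^{-2},\quad \Lambda_i=L^{6i},\quad \varepsilon=L^{-n^2},\quad \varepsilon_i=\varepsilon\Lambda_i .
$$

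Note that $\log(1/\varepsilon)\lesssim1$. For fixed $\gamma>0$, both $O^*(L^{-\gamma})$ and $\varepsilon^\gamma L^{O(n)}$ tend to zero. Let $\chi=1$ for the first problem and $\chi=0$ for the second.

There are $4n+5$ variables. Each *level* $i=1,\dots,n+1$ has a *valve* $v_i$, a *driver* $a_i$, and a variable $z_i$. Levels $i\le n$ also have a variable $r_i$. Finally, there are an extra valve $v_0$ and a variable $h$. All variables other than valves are called *slow*. Define the affine functions

$$
\begin{gathered}
t_i=z_i/\Lambda_i,\quad p_i=t_i-r_i\quad(i\le n),\qquad t_{n+1}=\chi z_{n+1},\quad p_{n+1}=h,\\
\sigma=\sum_{l=1}^{n+1}p_l,\qquad \pi_i=\sum_{l>i}p_l,\qquad m_i=z_i-\frac{2\sigma}{\eta},\qquad \mu_i=\eta(a_i-m_i-4),\\
a_0=\delta+\kappa(\delta+2\eta-a_{n+1}),\qquad d_i=\delta+v_i-a_i\quad(0\le i\le n+1),
\end{gathered}
$$

and the quadratic

$$
\begin{aligned}
\phi={}&\sum_{i=1}^{n+1}\Big[\tfrac12d_i^2+\tfrac\eta2(a_i-z_i-4)^2+2\sigma(a_i-z_i)+\eta z_i(\tfrac12t_i-1)+3z_i\pi_i\Big]\\
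&+\frac1{2L^3}\Big[d_0^2+\sum_{i=1}^n\Lambda_i(p_i-1/L)^2+\Lambda_{n+1}(1+h)^2\Big].
\end{aligned} \tag{3.1}
$$

Each variable $u$ has a weight $W_u$ and a speed $\varepsilon_u$:

| $u$ | $v_0$ | $v_i\ (i\ge1)$ | $a_i$ | $r_i$ | $z_i\ (i\le n)$ | $h$ | $z_{n+1}$ |
|---|---|---|---|---|---|---|---|
| $W_u$ | $L^{-3}$ | $1$ | $1$ | $\Lambda_i/L^3$ | $1$ | $\Lambda_{n+1}/L^3$ | $1$ |
| $\varepsilon_u$ | $1$ | $1$ | $\varepsilon_i$ | $\varepsilon^2$ | $\varepsilon^3L^i$ | $\varepsilon^4$ | $\varepsilon^5$ |

Let $g_u=W_u^{-1}\partial\phi/\partial u$ and

$$
\beta_i=\frac{L^3}{\Lambda_i}\Big(2\sum_{l=1}^{n+1}(a_l-z_l)+3\sum_{l<i}z_l\Big).
$$

Differentiation gives

$$
\begin{aligned}
g_{v_i}&=d_i,\qquad g_{r_i}=1/L-p_i-\beta_i,\qquad g_h=1+h+\beta_{n+1},\\
g_{a_i}&=\mu_i-d_i\qquad(\text{plus }\kappa d_0/L^3\text{ if }i=n+1),\\
g_{z_i}&=\eta(t_i-1)+3\pi_i-\mu_i\qquad(\text{minus }g_{r_i}/L^3\text{ if }i\le n).
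\end{aligned} \tag{3.2}
$$

*Remark.* The numbers $t_1,\dots,t_n$ will be the bits of the counter. A bit cannot rise while its valve is tiny, and the lowest unset level recovers its valve first. When $t_j$ rises, $r_j$ follows after a delay, so $p_j$ is close to 1 for a while. This pulse resets the lower bits through $\pi_i$. Through $\sigma$ it also suppresses the drivers of all unset levels, which brings $d_i$ close to the critical value $\delta$ and deepens their valves again. The valves $v_0$ and $v_{n+1}$ keep $\theta$ away from zero, and $h$ supplies the first pulse.

**Lemma 3.1.** *Let $Q=\nabla^2\phi$. If $\chi=1$, the least eigenvalue of $Q$ is at least $L^{-O(n)}$. If $\chi=0$, then $Q$ is positive semidefinite. Its kernel is spanned by the direction that raises $z_{n+1},a_{n+1},v_{n+1}$ by $1$ and lowers $v_0$ by $\kappa$.*

**Proof:** Use as coordinates $d_0$ and $d_i,\ a_i-z_i,\ z_i,\ p_i$ for $1\le i\le n+1$. This change of coordinates and its inverse have norm $L^{O(n)}$. In the new Hessian, the row of $z_{n+1}$ has diagonal entry $\chi\eta$ and no other nonzero entry. The remaining diagonal entries are $L^{-3},\ 1,\ \eta,\ \eta/\Lambda_i,\ \Lambda_i/L^3$, respectively.

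The only off-diagonal entries are 2, between $p_l$ and $a_i-z_i$, and 3, between $p_l$ and $z_i$ for $l>i$. Omit $z_{n+1}$ and scale the matrix to unit diagonal. The off-diagonal entries are then at most $3(\eta L^3)^{-1/2}$, so all eigenvalues are at least $1/2$. The stated direction is the $z_{n+1}$ axis of the new coordinates. □

### 3.2. The quadratic program

Put $y_u=W_uu/\varepsilon_u$, add one more coordinate $y_\circ$, and define

$$
\Phi(y)=\phi+\varepsilon_\circ y_\circ,\qquad \varepsilon_\circ=\varepsilon^4/L,\qquad P=\nabla^2\Phi .
$$

Thus $\partial\Phi/\partial y_u=\varepsilon_ug_u$. Let $c$ be the vector $y$ given by

$$
h=1,\quad a_i=\delta/2\ \ (i\ge1),\quad v_i=\omega/2,\quad z_i=\omega/2,\quad r_i=t_i/2,\quad y_\circ=\varepsilon^{-6}. \tag{3.3}
$$

Let $\bar x=\nabla\Phi(c)-e$. The row $\circ$ of $P$ is zero and $\bar x_\circ\neq0$, so $\bar x\notin\operatorname{range}P$. Let the columns of $Z$ be a basis of a complement of $\operatorname{range}P$, consisting of $\bar x$ and, if $\chi=0$, a coordinate vector.

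The rows of $A$ are a basis of $\ker P$. They are the coordinate vector of $y_\circ$ and, if $\chi=0$, the direction of Lemma 3.1 written in the coordinates $y$. Set

$$
H=(P+ZZ^T)^{-1},\qquad b=A\bar x .
$$

Then $H$ is positive definite, and all the data are rational of length polynomial in $n$.

**Lemma 3.2.** *For this problem $x=\nabla\Phi(y)-e$, so $P$ is the matrix in (2.2). For $y>0$,*

$$
d=\nabla\Phi(y),\qquad f(y,w)=\Phi(y)-\Phi(c)+\|c\|_1-\tfrac12 . \tag{3.4}
$$

**Proof:** Let $x=\nabla\Phi(y)-e=\bar x+P(y-c)$. Then $Ax=b$. The identity $x=PHx+ZZ^THx$ splits $x$ along $\operatorname{range}P\oplus\operatorname{range}Z$, so $PHx=P(y-c)$. Hence $Hx+c-y\in\ker P=\operatorname{range}A^T$, which identifies $x$ as the primal point belonging to $y$.

Since $\nabla_wf=Ax-b=0$, the function $f$, regarded as a function of $y>0$ alone, has gradient $x+e=\nabla\Phi(y)$. The splitting also gives $ZZ^TH\bar x=\bar x$, whence $\bar x^TH\bar x=1$. At $y=c$ we have $A^Tw=H\bar x$, so $b^Tw=1$ and $f=\|c\|_1-\frac12$. □

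In particular, $d_i$ is the component of $d$ belonging to $v_i$. We write $D_i$ for the corresponding entry of $D$.

**Lemma 3.3.** *Both problems are primal nondegenerate. The one with $\chi=0$ is infeasible. The one with $\chi=1$ is feasible and strictly complementary, and $d_0>3\kappa$ at its solution.*

**Proof:** Every solution of $Ax=b$ has the form $\nabla\Phi(y)-e$ with $y\in\Re^N$, so $|x_\circ|<1$. This proves nondegeneracy for $\chi=1$. For $\chi=0$, (3.2) gives

$$
g_{z_{n+1}}+g_{a_{n+1}}+g_{v_{n+1}}-\kappa L^{-3}g_{v_0}=-\eta,\qquad\text{where } g_u=(1+x_u)/\varepsilon_u .
$$

If these four $x_u$ were in $[-1,1]$, the left side would be at least $-2\kappa L^{-3}>-\eta$. So one of them lies outside $[-1,1]$. This proves infeasibility and nondegeneracy.

For $\chi=1$, minimize $\phi$ on the subspace $v_0=h=0$. There $g_u=0$ for all other variables. Let $M=1+\max_i\max(|a_i-z_i|,|t_i|)$. By (3.2), $d_i=0$ for $i\ge1$, and all $p_i$ and $\mu_i$ are $O^*(M/L)$. Hence so are $t_i-1$ and $a_i-z_i-4$. It follows that $M\le6$ and that all these quantities are $o(1)$.

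Thus every variable other than $v_0$ and $h$ is positive. Moreover $g_h=1+o(1)$ and $d_0=\kappa(5-\delta+o(1))$. Taking $y_\circ=0$, we have $x_l=-1$ where $y_l>0$, and $|x_l|<1$ in the three remaining coordinates. These are the optimality conditions with strict complementarity. □

## 4. Analysis of the iteration

Let $\xi_i=\min(v_i,d_i)$, so that

$$
v_i=\xi_i+(a_i-\delta)_+,\qquad d_i=\xi_i+(\delta-a_i)_+ . \tag{4.1}
$$

**Definition.** An iterate is *regular* if the following hold.

- **(R1)** $y>0$, $h\le1$, $z_{n+1}\le\omega$; $r_i\le t_i\le2$ for $i\le n$; and $-n^4\le a_i-z_i\le10$ for every level.
- **(R2)** $\xi_0\le\omega$, and $|\xi_i|\le5\eta$ for $i\ge1$.
- **(R3)** $\theta\ge\eta^2$; and either $\theta\le\delta/2$, or $v_i\le\frac12\min(a_i,\delta)$ for all $i\ge0$.

Conditions (R1) and (R2) imply

$$
\delta/2\le a_0\le\delta+\kappa,\quad v_0\le\delta/4,\quad |d_i|<1,\quad p_i\ge0,\quad \beta_i=O^*(L^{-3}),\quad |g_u|\lesssim1. \tag{4.2}
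$$

At a regular iterate all diagonal entries of $D$ therefore lie in $[\eta^2,1]$. Every starting point in Theorem 2.1 is regular, by (3.3) and $\theta^0\ge1/2$.

### 4.1. Search direction and step length

Let $s$ be the search direction in the variables $u$, and put $s_{a_0}=-\kappa s_{a_{n+1}}$. Let $\hat g_u$ be the value of $g_u$ after a unit step. Equation (2.2) becomes

$$
(Q+\Omega)s=-\nabla\phi,\quad \Omega=\operatorname{diag}\Big(\frac{W_uD_u}{\varepsilon_uu}\Big);\qquad\text{equivalently}\quad s_u=-\frac{u\,\varepsilon_u\hat g_u}{D_u}. \tag{4.3}
$$

The remaining coordinate satisfies $y_\circ^+=y_\circ(1-\alpha\varepsilon_\circ/D_\circ)$.

**Lemma 4.1.** *At a regular iterate there is no break point in $[0,\bar\alpha]$, and $1\le\alpha\le\bar\alpha$. The step is capped unless $s^T\Omega s<\theta\tau_1s^TQs$. Moreover:*

(a) *For slow $u$ we have $|s_u|\le\sqrt\varepsilon\min(u,1)$ and $\log(u^+/u)=-\lambda_u\varepsilon_u\hat g_u$, where $\frac12\le\lambda_u\lesssim1$. Up to errors $O^*(L^{-3})$,*

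$$
\hat g_{a_i}=\mu_i-\frac{D_id_i}{D_i+v_i},\quad \hat g_{z_i}=\eta(t_i-1)+3\pi_i-\mu_i,\quad \hat g_{r_i}=\frac1L-p_i,\quad \hat g_h=1+h .
$$

*In particular, $|\log(u^+/u)|\lesssim\varepsilon_u$.*

(b) *Every valve satisfies $\min(a_i,1)\lesssim v_i^+/v_i\lesssim1$. If $v_i\le1$, it decays at a rate $\gtrsim1$ when $d_i\ge\eta^2$, and grows at a rate $\gtrsim1$ when $d_i\le-\eta^2$. If $d_i\ge0$ and the step is capped, then $v_i^+/v_i\lesssim a_i+v_i$.*

(c) *We have $\xi_i^+=\gamma_i\xi_i+O(|s_{a_i}|)$ with $-\frac12\le\gamma_i\le1/(1+v_i)$. If $v_i\le\delta$, then $\gamma_i\ge0$.*

**Proof:** The entry of $\Omega$ for $z_{n+1}$ exceeds $\eta$. So for either value of $\chi$, Lemma 3.1 shows that the least eigenvalue of $Q+\Omega$ is at least $L^{-O(n)}$. Hence $s$ and $\hat g$ have norm at most $L^{O(n)}$. By (4.3), $|s_u|\le u\varepsilon L^{O(n)}$ for slow $u$.

For a valve, dropping the index $i$, we have $\hat g_v=d+s_v-s_a$. Solving (4.3) gives

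$$
\hat g_v=\frac{D(d-s_a)}{D+v},\qquad \frac{v+\alpha s_v}{v}=\frac{D+v-\alpha d+\alpha s_a}{D+v}. \tag{4.4}
$$

Suppose $d\ge0$. The construction rests on the identity

$$
D-\bar\alpha d=\theta+(1-\theta)d-(1+\theta\tau_1)d=\frac\theta\delta(\delta-d)=\frac\theta\delta(a-v). \tag{4.5}
$$

Under either alternative in (R3), $(\theta/\delta)(a-v)+v\ge\theta a/2$. Also $|s_a|\le\sqrt\varepsilon\min(a,1)$, and this includes $a=a_0$. So the last numerator in (4.4) is at least $\theta a/4$ for all $\alpha\in[0,\bar\alpha]$. If $d<0$, that numerator is at least $(D+v)/2$. Thus no valve has a break point in $[0,\bar\alpha]$. Neither do the slow variables or $y_\circ$, whose relative changes are tiny.

By (2.2), the derivative of $f$ along the direction on this interval is

$$
(\alpha-1)s^TQs-s_y^TY^{-1}Ds_y,
$$

and $s_y^TY^{-1}Ds_y>s^T\Omega s$. This proves the statements about $\alpha$.

Part (a) now follows from (3.2) and (4.2)–(4.4). Part (b) follows from (4.4), (4.5), the bounds on the numerator, and $\eta^2\le D+v\le2+a$.

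For (c), replacing $s_a$ by zero changes $a^+$ and $v^+$ by $O(|s_a|)$, so we may take $s_a=0$. If $a<\delta$, then $\xi=v<d$ and $\gamma=1-\alpha d/(D+v)$. This is positive by (4.5), and is at most $D/(D+v)\le1/(1+v)$. If $a\ge\delta$, then $\xi=d$ and

$$
\gamma=\frac{D-(\alpha-1)v}{D+v}\le\frac1{1+v}.
$$

If $v\le\delta$, then $(\alpha-1)v\le\theta\tau_1\delta\le D$, so $\gamma\ge0$. Otherwise (R3) gives $\theta\le\delta/2$, and $\gamma\ge-\theta\tau_1\ge-\frac12$. □

### 4.2. Maintaining regularity

We call level $i$ *locked* if $|d_i|\le\omega$ and $|\mu_i|\le3\omega$.

**Lemma 4.2.** *Suppose the current iterate is regular.*

(i) *If level $i$ is locked and $m_i\ge-1$, it is locked at the next iterate.*

(ii) *Let $i\le n$ and $p_i\le2/L$. If $t_i\ge\frac12$ or $t_i^+\le t_i$, then $p_i^+\le2/L$.*

(iii) *Suppose every level is locked or has $m_i\le\frac14$. If all $t_i^+\le2$ and $z_{n+1}^+\le\omega$, the next iterate satisfies (R1) and (R2).*

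**Proof:** One step changes each slow variable by $O(\sqrt\varepsilon)$. It changes $z_i$ and $m_i$ by at most $\varepsilon^2L^{O(n)}$, and $\log z_i$ by $O^*(\varepsilon^3L^n)$.

(i) Here $a_i\ge3-o(1)$ and $v_i\ge1$, so $|d_i^+|\le\omega/2+O(\sqrt\varepsilon)$ by Lemma 4.1(c). If $|\mu_i|\le2\omega$, then $|\mu_i^+|\le3\omega$. Otherwise $|\hat g_{a_i}-\mu_i|\le\frac32\omega$ shows that $a_i$ moves by an amount $\gtrsim\varepsilon\omega$ in the direction that reduces $|\mu_i|$. This dominates the change in $m_i$.

(ii) We may assume $p_i\ge3/(2L)$. Then $r_i$ grows at a rate $\gtrsim\varepsilon^2/L$, which suffices if $t_i^+\le t_i$. If $t_i\ge\frac12$, then $r_i\ge\frac13$, and the increase in $r_i$ dominates the change in $t_i$.

(iii) Lemma 4.1 gives $y^+>0$ and $h^+<h$. The inequality $r_i\le t_i$ is at risk only if $p_i\le1/(2L)$. In that case $r_i$ decays at a rate $\gtrsim\varepsilon^2/L$, so $r_i/t_i$ decreases.

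If $a_i-z_i\ge9.5$, then $\mu_i\ge5.5\eta$ and $d_i\le5\eta$. So $a_i$ falls by an amount $\gtrsim\varepsilon$, and $a_i-z_i$ decreases. If $a_i-z_i\le1-n^4$, then $\mu_i\le-n^2/2$, so $a_i$ rises and $z_i$ falls. This proves (R1).

Since $\xi_0\le v_0\le\delta$, Lemma 4.1(c) gives $\xi_0^+\le\omega/(1+\omega)+O(\sqrt\varepsilon)\le\omega$.

Now let $i\ge1$. By (i) we may assume $m_i\le\frac14$. Lemma 4.1(c) gives $|\xi_i^+|\le5\eta$ if $|\xi_i|\le4.5\eta$ or $v_i\ge\omega$. In the remaining case $v_i<\omega$ and $\xi_i=d_i<-4.5\eta$. Since $\mu_i\ge-4.25\eta$, we have $\hat g_{a_i}>0$. So $a_i$ falls and $v_i$ rises, giving $\xi_i<\xi_i^+\le O(\sqrt\varepsilon)$. □

Put $T_0=L^2\varepsilon^{-4}$.

**Lemma 4.3.** *Suppose iterate $k$ satisfies (R1) and (R2), and all earlier iterates are regular. If $k\le\sqrt L\,\varepsilon^{-4}$, or if $v_0,v_{n+1}\le\omega$, then $\theta\ge\eta^2$. If $k\ge T_0$, then $\theta\le\delta/2$.*

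**Proof:** The component $\circ$ of $Yd$ is $\varepsilon_\circ y_\circ$, which is initially of order $\varepsilon^{-2}/L$. The other components have modulus at most $L^{O(n)}$. So the first term of $\nu$ is $y_\circ^k/y_\circ^0+O(\varepsilon)$. Also

$$
k\varepsilon_\circ\le\log(y_\circ^0/y_\circ^k)\lesssim k\varepsilon_\circ .
$$

That term is therefore $1-o(1)$ for $k\le\sqrt L\,\varepsilon^{-4}$, which gives $\theta\ge\eta^2$. It is $o(1)$ for $k\ge T_0$.

The second term of $\nu$ is $\sum_{i\ge0}(-d_i)_+$ plus a nonnegative $o(1)$, so it is at most $\kappa+o(1)$. For $k\ge T_0$ we obtain $\theta\le\nu/\rho\le\delta/2$.

Finally, let $v_0,v_{n+1}\le\omega$. If $a_{n+1}\ge\delta+\eta$, then $d_{n+1}\le\omega-\eta$. Otherwise $d_0\le\omega-\kappa\eta$. In both cases $\nu\ge\kappa\eta/2$, so $\theta\ge\eta^2$. □

### 4.3. Deepening the valves

Identity (4.5) concerns capped steps only. We show that the line search cannot avoid such steps.

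**Lemma 4.4.** *Suppose the iterates up to $k_1$ are regular and $k_1-k_0\ge\varepsilon^{-1}+\varepsilon^2k_1$. Suppose that on $[k_0,k_1]$ each valve is either always at least $1$ or always at most $\delta/2$. Then the number $J$ of capped steps in this interval satisfies $J\gtrsim k_1-k_0$.*

**Proof:** In this proof $X\preceq Y$ means $X\le\varepsilon^{-O(1)}Y$. Let

$$
S=s^T\Omega s=\sum_u\frac{W_u\varepsilon_uu\hat g_u^2}{D_u},\qquad V=\sum_uug_u^2,\qquad E^2=\sum_{i:\,v_i\ge1}d_i^2\le V .
$$

We have $\|s\|^2\preceq S$ and $\|g-\hat g\|\preceq\|s\|$, so $V\preceq S$. Conversely, $S\le-\nabla\phi^Ts\preceq\sqrt{VS}$ by (4.3) and the Cauchy–Schwarz inequality, so $S\preceq V$. Since $u^+\lesssim u$, every step satisfies

$$
S^+\preceq V^+\preceq V+\|s\|^2\preceq S. \tag{4.6}
$$

Let $s'$ be the slow part of $s$. The slow entries of $\Omega$ are at least $\varepsilon^{-1}L^{-O(n)}$, so $\|s'\|^2$ and $s'^TQs'$ are at most $\sqrt\varepsilon\,S$. The valve block of $Q$ is $\operatorname{diag}(W_{v_i})$. If $v_i\le\delta/2$, then

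$$
2\theta\tau_1W_{v_i}\le\tau_1\delta\,\Omega_{v_i}=(1-\delta)\Omega_{v_i}.
$$

At an uncapped step we therefore have

$$
S<\theta\tau_1s^TQs\le(1-\delta+o(1))S+2\tau_1\sum_{i:\,v_i\ge1}s_{v_i}^2 .
$$

By (4.4), $|s_{v_i}|\le|d_i|+|s_{a_i}|$. Hence $S=O(E^2)$. Lemma 4.1(c) then gives $E^+\le E/2+O(\|s'\|)\le0.6E$.

Together with (4.6) and $E^2\preceq S$, this shows that a run of $l$ uncapped steps multiplies $S$ by at most $\varepsilon^{-O(1)}0.36^{\,l}$. There are at most $J+1$ such runs, so

$$
\log S^{k_1}-\log S^{k_0}\le O^*(J+1)-(k_1-k_0-J).
$$

On the other hand, $h\preceq S\preceq1$ and $\ell(h)\lesssim1+\varepsilon^4k_1$. The left side is thus at least $-O^*(1+\varepsilon^4k_1)$, and the lemma follows. □

**Lemma 4.5.** *Let $\Delta\ge\max(\varepsilon^{-2},\varepsilon k_0)$, and suppose the iterates up to $k_0+\Delta$ are regular. Let $\mathcal U$ be a set of levels. Suppose that on $[k_0,k_0+\Delta]$ we have $\sigma\ge\frac34$, $z_i\le\omega$ for $i\in\mathcal U$, and $v_i\ge1$ for the other levels. Then, at iterate $k_0+\Delta$,*

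$$
\ell(v_i)\gtrsim\varepsilon_i\Delta^2\qquad(i\in\mathcal U).
$$

**Proof:** For $i\in\mathcal U$ we have $\mu_i\ge\frac32-5\eta$, so $\hat g_{a_i}\ge\frac13$ and $a_i$ decays at rate $\varepsilon_i/6$. After the first quarter of the interval, $a_i\le\exp(-\varepsilon_i\Delta/30)$. From then on $v_i\le5\eta$ and $d_i\ge\delta/2$, so $v_i$ decays at a rate $\gtrsim1$.

In the second half of the interval, therefore, $a_i+v_i\le2\exp(-\varepsilon_i\Delta/30)$. By Lemma 4.4, the number of capped steps in that half is $\gtrsim\Delta$. By Lemma 4.1(b), each of them adds at least $\varepsilon_i\Delta/40$ to $\ell(v_i)$. □

## 5. Slow convergence and late detection of infeasibility

**Definition.** Level $i\le n$ is *on* if it is locked, $|t_i-1|\le L^{-1/2}$, and $p_i\le2/L$. A level is *off* if $v_i,z_i\le\omega$, and *primed* if $a_i\ge\delta+\frac52\eta$. An iterate is *quiet* if $\sigma\le3n/L$.

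**Lemma 5.1.** *At a regular iterate the following hold.*

(i) *If level $i\le n$ is locked and $\pi_i\le3n/L$, then $\hat g_{z_i}=\eta(t_i-1)+O^*(1/L)$. If it is also on, it stays on.*

(ii) *If level $i$ is off, then $a_i\le\delta+6\eta$ and $\hat g_{z_i}\ge\eta+3\pi_i-2\sigma$.*

(iii) *If the iterate is quiet, primed levels stay primed, and the driver of any other level $i$ grows at a rate $\gtrsim\varepsilon_i$.*

(iv) *If level $n+1$ is primed, then $v_0\le\omega$ and $v_0$ decays at a rate $\gtrsim1$.*

**Proof:** The formula in (i) follows from Lemma 4.1(a). It shows that $t_i$ moves toward 1 when $|t_i-1|\ge\frac12L^{-1/2}$. Lemma 4.2(i) and (ii) preserve the other conditions for being on.

In (ii), the bound on $a_i$ follows from (4.1). It gives $\mu_i\le2\sigma-3\eta$, and hence the bound on $\hat g_{z_i}$.

For (iii), suppose $a_i\le\delta+\frac{11}4\eta$. Then $\hat g_{a_i}\le\mu_i+(a_i-\delta)_++o(\eta)\le-\eta/5$.

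In (iv) we have $a_0\le\delta-\kappa\eta/2$, so $v_0=\xi_0$ and $d_0\ge\eta^2$. □

We also need upper bounds on depths. All initial depths are $O^*(1)$. If the iterates before $k$ are regular, Lemma 4.1(a) gives $\ell(a_i)\lesssim1+\varepsilon_ik$. Using also Lemma 4.1(b) and $\hat g_{r_i}\le2/L$, we obtain, for $k\ge T_0$ and $1\le i\le n$,

$$
\ell(v_i)\lesssim\varepsilon_ik^2,\qquad \ell(z_i)\lesssim\varepsilon^3L^ik,\qquad \ell(r_i)\lesssim\varepsilon^2k/L. \tag{5.1}
$$

**Definition.** An iterate $T\ge T_0$ is a *rest* with *pattern* $\mathcal B\subseteq\{1,\dots,n\}$ if:

- all iterates up to $T$ are regular and have level $n+1$ off;
- at iterate $T$, we have $h\le\omega$ and the levels in $\mathcal B$ are on;
- at iterate $T$, every other level $i$ is off and primed, and $\ell(v_i)\ge\varepsilon_iT^2/L^5$.

This definition has no implicit constants, so none accumulate from one rest to the next.

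**Lemma 5.2.** *Iterate $T_0$ is a rest with empty pattern.*

**Proof:** We show by induction that, up to $T_0$, the iterates are regular, all levels are off, and $v_i\le a_i/2$. An off level has $m_i\le\omega$, so Lemma 4.2(iii) maintains (R1) and (R2) while the levels remain off.

For $i\le n$ we have $3\pi_i-2\sigma\ge h-2n\omega$, so $z_i$ decreases by Lemma 5.1(ii). The variable $z_{n+1}$ changes only by a factor $1+o(1)$ in $T_0$ steps.

The variable $h$ stays above $\frac34$ for the first $\Delta$ steps, where $\varepsilon^{-4}\lesssim\Delta\le\varepsilon^{-4}$. During these steps $\hat g_{a_i}\ge\frac13$, so $a_i\le\delta/2$. Hence $v_i$ decays at a rate $\gtrsim1$, which is faster than $a_i$ can decay.

Lemma 4.5 gives $\ell(v_i)\gtrsim\varepsilon_iT_0^2/L^4$ at iterate $\Delta$. A valve loses depth $O^*(1)$ per step. So $\ell(v_i)\ge\varepsilon_iT_0^2/L^5$ on $[\Delta,T_0]$, whereas $\ell(a_i)\lesssim\varepsilon_iT_0$. Thus the levels stay off and $v_i\le a_i/2$.

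After $O^*(\varepsilon^{-4})$ steps we have $h\le\omega$, and the iterates are quiet from then on. By Lemma 5.1(iii), all levels are primed after another $O^*(\varepsilon^{-4})$ steps. This happens before iterate $\sqrt L\,\varepsilon^{-4}$, and afterwards $v_0\le\omega$. Lemma 4.3 therefore gives $\theta\ge\eta^2$ throughout, which completes (R3). □

**Lemma 5.3.** *Let $T$ be a rest with pattern $\mathcal B\ne\{1,\dots,n\}$, and let $j$ be the least level not in $\mathcal B$. Then there is a rest $T'\ge\varepsilon T^2$ with pattern*

$$
\mathcal B'=(\mathcal B\cup\{j\})\setminus\{1,\dots,j-1\}.
$$

**Proof:** We follow the iterates by induction, checking that

$$
v_0\le\omega,\quad\text{level }n+1\text{ is off},\quad\text{all }t_i\le2,\quad\text{each level is locked or has }m_i\le\tfrac14. \tag{5.2}
$$

By Lemmas 4.2(iii) and 4.3, regularity passes from one iterate to the next if both satisfy (5.2). The last condition in (5.2) is automatic for a level with $z_i\le\omega$.

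Let $\mathcal J$ be the set of levels above $j$ that are not in $\mathcal B$. It contains $n+1$. Put $T^\sharp=\sqrt L\,\varepsilon_jT^2$. For $i\in\mathcal J$ we have $\ell(v_i)\ge L\varepsilon_jT^2$ at iterate $T$. So, as long as the preceding iterates are regular,

$$
v_i\le\omega\qquad(i\in\mathcal J,\ \ T\le k\le2T^\sharp). \tag{5.3}
$$

*Stage 1: waiting for valve $j$.* Let $T_2$ be the first iterate after $T$ with $z_j>\omega$, or $\infty$ if there is none. Before $\min(T_2,T^\sharp)$, Lemma 5.1 and (5.3) give the following by induction.

- The iterates are quiet, the levels in $\mathcal B$ stay on, and the other levels stay primed.
- The levels in $\mathcal J$ stay off. Each of $v_0$ and $z_i$ $(i\in\mathcal J)$ decays at a rate $\gtrsim$ its speed.
- Since $p_j\le\omega$, the variable $r_j$ decays at a rate $\gtrsim\varepsilon^2/L$.

In particular, (5.2) holds.

Let $T_1$ be the first iterate after $T$ with $v_j>\omega$. Until then level $j$ is off, so $z_j$ decays at a rate $\gtrsim\varepsilon^3L^j$. Also $d_j\le-2\eta$, so each step increases $\log v_j$ by an amount that is both $\gtrsim1$ and $\lesssim1$. By (5.1) and the definition of a rest,

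$$
\varepsilon_jT^2/L^5\lesssim T_1-T\lesssim\varepsilon_jT^2 .
$$

Since $\varepsilon_j\ge\varepsilon L^6$, this gives

$$
2T\le\varepsilon T^2\le T_1\lesssim\varepsilon_jT^2. \tag{5.4}
$$

*Stage 2: level $j$ locks.* The decay of $z_j$ before $T_1$ keeps it below $\omega$ for a further number of steps $\gtrsim T_1$. This is far more than $\varepsilon^{-2}$.

Level $j$ is primed, so $\xi_j=d_j$. The valve $v_j$ stays above $\omega$: it grows if $v_j\le\eta$, and otherwise $v_j^+\gtrsim\eta$. Lemma 4.1(c) thus gives

$$
|d_j^+|\le\frac{|d_j|}{1+\omega}+O(\sqrt\varepsilon).
$$

After $L^3$ steps, $|d_j|\le\omega$ holds and persists. As in the proof of Lemma 4.2(i), $|\mu_j|$ then falls by an amount $\gtrsim\varepsilon\omega$ per step while it exceeds $2\omega$. So level $j$ is locked by iterate $T_1+\varepsilon^{-2}$. It stays locked up to $T_2$, because $m_j\ge-1$ at quiet iterates.

By Lemma 5.1(i), $z_j$ now grows at a rate $\gtrsim\varepsilon^3L^j$. With (5.1) this yields $T_2\lesssim T_1$. In particular $T_2<T^\sharp$, by (5.4).

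*Stage 3: the pulse.* Define

$$
T_4=T_2+\lceil T_2/L^{3/2}\rceil,\qquad T'=T_2+\lceil T_2/L^{1/2}\rceil\le2T^\sharp .
$$

The decays listed in Stage 1 lasted at least $T_2/2$ steps. No variable $u$ gains more than $O^*(\varepsilon_u)$ in logarithm per step. Consequently $r_j\le\omega$ up to $T_4$. For the same reason, and by (5.3), $v_0\le\omega$ and the levels in $\mathcal J$ stay off up to $T'$. By Lemma 5.1(i), the levels of $\mathcal B$ above $j$ stay on, and $\pi_j\le3n/L$, up to $T'$.

We add to the induction the statement that $p_i\le2/L$ for all $i<j$. It implies

$$
p_j\le\sigma\le p_j+3n/L,\qquad m_j\ge(\Lambda_j-2/\eta)t_j-1\ge-1. \tag{5.5}
$$

So level $j$ stays locked. By Lemma 5.1(i), $t_j$ grows at a rate $\gtrsim\varepsilon^3L^j$ until it reaches $\frac12$. Then $1-t_j$ decays at such a rate until it is at most $L^{-1/2}$. Hence $|t_j-1|\le L^{-1/2}$ from some iterate $T_3$ on, where $T_3-T_2\lesssim\varepsilon^{-3}L^{-j}$.

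Now let $i<j$. Level $i$ is on at $T_2$. On $[T_2,T_3]$, $\log t_i$ changes by only $O^*(1/L)$. By Lemma 4.2(i) and (ii), the level stays locked there and keeps $p_i\le2/L$.

On $[T_3,T_4]$, both $\sigma$ and $\pi_i$ equal $1+O(L^{-1/2})$. By (R1), $\mu_i\le6\eta+2\sigma$, so $\hat g_{z_i}\ge\frac12$. Therefore $z_i$ decreases, $p_i\le2/L$ persists, and $z_i\le\omega$ from iterate $T_2+\varepsilon^{-3}$ on. In this interval $m_i$ never exceeds an earlier value by more than $o(1)$. So level $i$ stays locked until $m_i<-1$, and has $m_i\le\frac14$ afterwards. This verifies (5.2) up to $T_4$.

Apply Lemma 4.5 on $[T_2+\varepsilon^{-3},T_4]$, with $\mathcal U$ the set of levels not in $\mathcal B'$. The levels in $\mathcal B'$ are locked with $t_i$ near 1, so their valves exceed 1. We obtain $\ell(v_i)\gtrsim\varepsilon_iT_2^2/L^3$ at $T_4$ for $i\in\mathcal U$. At most $O^*(T_2)$ of this depth can be lost before $T'$. Hence

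$$
\ell(v_i)\ge\varepsilon_i(T')^2/L^5\qquad(i\in\mathcal U,\ \ T_4\le k\le T'). \tag{5.6}
$$

*Stage 4: the pulse ends.* The levels $i<j$ are off at $T_4$. By (5.5), they satisfy $3\pi_i-2\sigma\ge-6n/L$. So Lemma 5.1(ii) and (5.6) keep them off. This completes the check of (5.2), and of $p_i\le2/L$ for $i<j$, up to $T'$.

By (5.1), $\ell(r_j)\lesssim\varepsilon^2T_2/L$ at $T_4$. The variable $r_j$ grows at a rate $\gtrsim\varepsilon^2$ while $r_j\le\frac12$, and at a rate $\gtrsim\varepsilon^2/L$ while $p_j>2/L$. Therefore level $j$ is on after $O^*(T_2/L+L\varepsilon^{-2})=O^*(T_2/L)$ steps. It stays on, and the iterates are quiet again.

At $T_2$ every driver was at least $\delta$. So when the iterates become quiet, $\ell(a_i)\lesssim\varepsilon_iT_2/L$. By Lemma 5.1(iii), all levels in $\mathcal U$ are primed after another $O^*(T_2/L)$ steps. This is before $T'$.

Together with (5.6), this shows that $T'$ is a rest with pattern $\mathcal B'$. Finally, $T'\ge T_1\ge\varepsilon T^2$. □

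**Proof of Theorem 2.1:** The properties of the two problems were established in Section 3.2.

The map $\mathcal B\mapsto\mathcal B'$ adds one to a binary number. Starting from Lemma 5.2, we can therefore apply Lemma 5.3 a total of $2^n-1$ times. Each application gives $\varepsilon T'\ge(\varepsilon T)^2$, and $\varepsilon T_0\ge4$. So the last rest occurs at an iterate

$$
T\ge4^{2^{2^n-1}}=2^{2^{2^n}} .
$$

All iterates up to $T$ are regular and have level $n+1$ off.

For (i), Lemma 5.1(ii) and (4.1) give $d_0\le\omega+4\kappa\eta$ at these iterates. At the solution $d_0>3\kappa$, by Lemma 3.3. Since $d_0-1$ is a component of $x$, we have $\|x^k-x^*\|_\infty\ge\kappa$.

For (ii), we have $|\phi|\le L^{O(n)}$ at $c$ and at every regular iterate. Hence (3.4) gives

$$
f(y^k,w^k)\ge(1-\varepsilon_\circ)\varepsilon^{-6}-L^{O(n)}>0 .
$$

Moreover $y_\circ$ decreases, and every other component of $y^k$ is at most $\varepsilon^{-5}L^{O(n)}<y_\circ^0$. □

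## 6. Concluding remarks

The global and quadratic convergence theorems of [4] cannot be supplemented, under their own assumptions, by an iteration bound that is even doubly exponential in the input length. The same is true of the infeasibility test. This holds for every admissible choice of the parameters with $\tau_1$ rational.

The result concerns exact arithmetic and says nothing about typical performance. Our problems are ill-conditioned, they use the exact value $\delta=1/(1+\tau_1)$, and their multipliers fall far below floating point range. We have not proved a matching upper bound. It also remains open whether a triply exponential example exists with $H=I$, or with the starting point $y^0=e$.
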